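\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\topic}[1]{\vspace{0.2cm}\noindent{\bf #1}}

\title{From Points to Point Sets:\\ Coresets for Generalized Shape Fitting Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
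To approximate stochastic $k$-center and $j$-flat-center, Huang and Li introduced generalized shape fitting, in which each input item is a point set and pays the distance of its farthest point. We ask how much larger a coreset must become when points are replaced by point sets, and we answer this for all shape families at once. Suppose that weighted points always have $\e$-coresets of size $m\e^{-p}$, where $p\ge2$. We prove that weighted collections of $r$-point sets have $\e$-coresets of cardinality $\tO(m\e^{-p}\log r)$, and that $\Omega(m\e^{-p}\log r)$ can be necessary. No metric, linear structure or VC-dimension bound is assumed. With $\log r$ replaced by a power of it, the theorem also holds when every set pays its own monotone norm of the distances. As consequences, the number of realizations needed for stochastic $k$-center and $j$-flat-center can be bounded independently of the dimension, under arbitrary correlations. For generalized $k$-median in $\R^d$ we obtain cardinality $\tO(kd/\e^2)$, in place of Huang and Li's $O(dk^4/\e^{d+2})$. This is nearly optimal when $d\ge C\log(1/\e)$.
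\end{abstract}

\section{Introduction}

An optimization problem over uncertain data averages its objective over all the ways the data could turn out. There are usually exponentially many of these realizations, and one would like to keep a few, with weights, that predict the expected cost of every solution. For ordinary data, the analogous task is to keep a few weighted points, and two decades of work on coresets have produced nearly optimal bounds for many objectives. In this paper we show that such bounds pass automatically from points to realizations. We begin by defining the two kinds of problems.

\topic{Shape Fitting for Points:}
Let $\cX$ be a set of points, let $\cF$ be a family of shapes, and let $\dd:\cX\times\cF\to\R_{\ge0}$ be any function. The main examples are the Euclidean distances to $k$-point sets ($k$-median) and to $j$-flats ($j$-flat-median).

\begin{definition}\label{def:sparse}
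A $\delta$-coreset of points $s_1,\dots,s_n$ with weights $w_i>0$ is a vector $w'\ge0$ such that $\sum_i w_i'\dd(s_i,F)\in(1\pm\delta)\sum_i w_i\dd(s_i,F)$ for all $F\in\cF$. Its size is its number of nonzero entries. For $m\ge1$ and $p\ge2$, the problem $(\cX,\cF,\dd)$ is \emph{$(m,p)$-sparsifiable} if, for every $\delta\in(0,1/2]$, every finite weighted point set has a $\delta$-coreset of size at most $m\delta^{-p}$.
\end{definition}

\topic{Shape Fitting for Point Sets:}
The next definition is due to Huang and Li~\cite{HL}, who state it for shapes in $\R^d$.

\begin{definition}\label{def:gen}
An instance $\bS$ of the \emph{generalized} problem consists of finite sets $S_1,\dots,S_N\subseteq\cX$ with weights $w_i>0$. Its cost at a shape $F$ is
\[
\dist(\bS,F)=\sum_i w_i\dist(S_i,F),\qquad\text{where}\quad \dist(S,F)=\max_{s\in S}\dd(s,F).
\]
A \emph{generalized $\e$-coreset} is a reweighted sub-collection whose cost lies in $(1\pm\e)\dist(\bS,F)$ for all $F\in\cF$. Its cardinality is the number of sets it keeps.
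\end{definition}

Empty sets cost nothing and are ignored. If the $S_i$ are the realizations of a random point set and the $w_i$ are their probabilities, then $\dist(\bS,F)$ is the stochastic $k$-center or $j$-flat-center objective. Our question is the following.
\begin{quote}
\emph{If a shape fitting problem has small coresets, must its generalized version have them too? How much is lost?}
\end{quote}

\subsection{Previous Results and Our Contributions}

Throughout, $0<\e\le1/3$, and $r\ge3$ is an upper bound on the size of the sets. We write $\tO(x)$ for $x\log^{O(1)}x$. In particular, $\tO(m\e^{-p}\log r)$ hides powers of $\log\log r$, but not of $\log r$.

\topic{Farthest-Point Costs:}
Huang and Li~\cite{HL} treated two shape families by two different methods. For $k$-point sets, they bounded the total sensitivity of the generalized problem by that of $k$-median, and separately bounded a shattering dimension by $O(dkr)$. For $j$-flats, they used linearization and $\e$-kernels. Our main theorem needs only the existence of coresets for points.

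\begin{theorem}\label{thm:main}
For an $(m,p)$-sparsifiable problem, every generalized instance whose sets have at most $r$ points has a generalized $\e$-coreset of cardinality
\[
O\Bigl(\frac{m\log r}{\e^p}\,\log^{10p}\frac{m\log r}{\e}\Bigr).
\]
Conversely, for all $m\ge1$, $p\ge2$, $r\ge3$ and $\e\le1/12$, some $(m,p)$-sparsifiable problem has such an instance that requires cardinality $\Omega(m\e^{-p}\log r)$.
\end{theorem}

The restriction to $p\ge2$ is necessary. In Section~\ref{sec:lower} we give problems where $O(1/\e)$ points always suffice, while sets of size $O(1/\e^2)$ require cardinality $\Omega(1/\e^2)$.

\topic{Monotone Norm Costs:}
A realization might instead pay the sum of its largest few distances, or an $\ell_q$ norm of them, or the total distance of its worst-served group. All of these are \emph{monotone norms}, meaning that $\|y\|\le\|y'\|$ whenever $|y_s|\le|y'_s|$ for all $s$.

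\begin{theorem}\label{thm:norm}
Consider an $(m,p)$-sparsifiable problem. Give each set $S_i$, of at most $r$ points, its own monotone norm $\|\cdot\|_{(i)}$, and redefine $\dist(S_i,F)=\|(\dd(s,F))_{s\in S_i}\|_{(i)}$. Then there is a generalized $\e$-coreset of cardinality $O\bigl(m\e^{-p}\log^{12p}(mr/\e)\bigr)$.
\end{theorem}

\topic{Stochastic $k$-Center and $j$-Flat-Center:}
For independent points in $\R^d$, the coresets of~\cite{HL} have cardinality $O(dk^4/\e^{d+2})$ for $k$-center and $\e^{-O(j^2d^3)}$ for $j$-flat-center. Theorem~\ref{thm:main} gives bounds that involve neither the dimension nor independence.

\begin{corollary}\label{cor:stoch}
Consider any finitely supported distribution on sets of at most $n$ points, where $n\ge3$. The following numbers of weighted realizations preserve the expected cost of every solution within $1\pm\e$.
\begin{enumerate}
\item $\tO\bigl(\min\{k^{4/3}\e^{-2},k\e^{-3}\}\log n\bigr)$ for $k$-center in Euclidean space of any dimension.
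\item $\tO(k\e^{-2}\log n)$ for $k$-center in the shortest-path metric of a planar graph.
\item $\tO((j+1)\e^{-4}\log n)$ for $j$-flat-center in Euclidean space of any dimension.
\end{enumerate}
\end{corollary}

The factor $\log n$ in the first bound is necessary even for independent points. When the dimension is small, the size of the sets becomes irrelevant.

\begin{theorem}\label{thm:kd}
Every generalized $k$-median instance in $\R^d$ has a generalized $\e$-coreset of cardinality $\tO(kd/\e^2)$. There is a constant $C$ such that, if $\e\le1/38$ and $\min\{d,\log r\}\ge C\log(1/\e)$, then some instance with sets of at most $r$ points requires cardinality
\[
\Omega\Bigl(\frac{k\min\{d,\log r\}}{\e^2\log(1/\e)}\Bigr).
\]
\end{theorem}

Total sensitivity and shattering dimension each grow with $k$, so a bound that multiplies them cannot be linear in $k$. For fixed $d$, every set we keep can afterwards be shrunk to $O(k/\e^d)$ points, as in~\cite{HL}.

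Our results concern existence, and we claim no running time. The lower bound of Theorem~\ref{thm:kd} uses correlated points. We have not determined the optimal joint dependence on $k$, $d$ and $\e$ for independent ones.

\topic{Our techniques:}
A maximum is $1$-Lipschitz in $\ell_\infty$, so an $\ell_\infty$ cover of the costs of the points is also a cover of the costs of the sets. Our task is to extract such covers from the bare existence of coresets. For a relative error guarantee, the covers must become smaller in proportion as the cost concentrates on fewer sets. There are three steps.
\begin{enumerate}
\item We show that every point instance has a half on which \emph{random} signs have small relative discrepancy.
\item We show that deleting a few sets destroys all large shattered subsets of points. Otherwise, the minimax theorem gives a distribution on shattered subsets that is spread evenly over the sets. Independent draws from it form a point instance that contradicts Step~1.
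\item A Sauer--Shelah type lemma turns this into covers. The factor $\log r$ enters only here.
\end{enumerate}
Chaining then lets us discard a constant fraction of the sets, and we repeat. For a general monotone norm, we rescale the coordinates so that the norm lies between their average and their maximum, and we handle half of the remaining coordinates at a time.

\subsection{Other Related Work}

The generalized problem with one center was studied by Munteanu, Sohler and Feldman~\cite{MSF} and by Krivo\v{s}ija and Munteanu~\cite{KM}. Gelten et al.~\cite{GMMM} recently gave a near-linear time approximation scheme for stochastic $k$-center in any dimension. It finds one good solution, whereas a coreset must preserve the cost of all of them. Jubran et al.~\cite{JTMF} let a set pay for its \emph{nearest} point. No analogue of our theorems holds for that cost (Section~\ref{sec:lower}).

The best-known passage from points to sets leads from graph sparsifiers~\cite{BSS} to spectral hypergraph sparsifiers~\cite{KKTY,JLS,Lee}. There a point is a pair of vertices, its cost is $(x_u-x_v)^2$, and a hyperedge is the set of its pairs. Those proofs, like the sparsification of sums of norms in~\cite{JLLS}, use the linear structure of the queries. Theorem~\ref{thm:main} recovers nearly linear hypergraph sparsifiers from the statement of~\cite{BSS} alone, with worse logarithmic factors.

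The closest general result that we know is by Brakensiek and Guruswami~\cite{BG}. For $0/1$ costs, they characterize sparsifier size, up to $\e^{-2}$ and logarithms of the instance size, by non-redundancy (by chain length in the weighted case). Neither parameter grows when points are replaced by sets. Their theorem therefore gives a version of Theorem~\ref{thm:main} for $0/1$ costs, without the factor $\log r$ that real costs require. For \emph{additive} error, a logarithmic dependence on $r$ is known from multi-instance learning~\cite{ST}.

We borrow several ideas. Deleting a few coordinates and then counting light vectors comes from~\cite{KPS,BG}. Random halving and the use of $K$-convexity follow Talagrand~\cite{Tal}, and the scaling in Step~1 is a diagonal variant of the $\ell$-position~\cite{FT}. The counting lemma follows Alon et al.~\cite{ABCH} and Rudelson and Vershynin~\cite{RV}. The rescaling of norms is Lozanovskii's factorization~\cite{Loz}. Section~\ref{sec:stoch} splits costs into a projection and a remainder as in~\cite{FL}. Our lower bounds use separated copies and sign tests, as in~\cite{CLSS,HHLX}.

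\section{Preliminaries}

\paragraph{Conventions}
Logarithms are natural. The constants $c,C$, and those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on an upper bound for $p$. The number $N$ of sets is assumed to exceed a large constant. A number is \emph{dyadic} if it is an integer power of two. We write $|z|_q$ for the $\ell_q$ norm, $a\circ z$ for the coordinatewise product, and $z\wedge\tau$ for the vector with entries $\min\{z_i,\tau\}$. The vector $z_I$ equals $z$ on $I$ and zero elsewhere. The letter $\xi$ always denotes independent uniform signs. Instances may repeat a point, since copies can be merged before Definition~\ref{def:sparse} is applied.

Logarithmic factors in the hypothesis do no harm. With $\ell=\log(1/\e)$ and $q$ constant, we have $\log^q(2/\delta)\le(q\ell)^q(2/\delta)^{1/\ell}$. So a size bound $m\delta^{-p}\log^q(2/\delta)$ makes the problem $(O(m\ell^q),p+1/\ell)$-sparsifiable, and $\e^{-1/\ell}=e$.

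\paragraph{Two inequalities}
We use the following classical facts.
\begin{itemize}
\item \emph{Kahane's inequality}~\cite[Chapter 4]{LT}. For a seminorm on $\R^n$ and $q\ge1$, we have $(\E\|\xi\|^q)^{1/q}\le C\sqrt q\,\E\|\xi\|$.
\item \emph{Pisier's $K$-convexity inequality}~\cite[Chapter 2]{Pis}. Let $g,g'$ be independent standard Gaussian vectors. Let $\psi$ be a measurable map into the unit ball of a normed space of dimension at most $n$. Then its linear part $\Psi(g)=\E_{g'}[\langle g,g'\rangle\psi(g')]$ satisfies $\E\|\Psi(g)\|\le C\log(n+1)$.
\end{itemize}

\paragraph{Cost vectors and tameness}
The \emph{cost vectors} of an instance $\bS$ form the set
\[
\cV(\bS)=\bigl\{(\alpha w_i\dist(S_i,F))_{i\le N}\;:\;F\in\cF,\ \alpha\ge0,\ \alpha\,\dist(\bS,F)\le1\bigr\}.
\]
They define the seminorm $\|z\|_{\bS}=\sup_{v\in\cV(\bS)}|\langle z,v\rangle|$, which is at most $|z|_\infty$. This is the largest relative error caused by changing each $w_i$ to $(1+z_i)w_i$. A point instance is regarded as an instance of singletons.

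\begin{definition}
A set $\cV$ of nonnegative vectors is \emph{$(M,N)$-tame} if, for all dyadic $\tau\in[1/N,1]$ and $\eta\in(0,1]$, the set $\{v\wedge\tau:v\in\cV\}$ can be covered by at most $\exp\bigl(M/(\tau N\eta^p)\bigr)$ sets of $\ell_\infty$-diameter at most $\eta\tau$.
\end{definition}

The next two lemmas lead from tameness to coresets, for both kinds of cost. They use standard chaining and halving arguments, which are given in Appendix~\ref{app:pre}.

\begin{lemma}\label{lm:chain}
Let $\bS$ have $N$ sets, and let $I\subseteq[N]$ and $M\ge1$. If $\{v_I:v\in\cV(\bS)\}$ is $(M,N)$-tame, then $\E\|\xi_I\|_{\bS}\le C(M/N)^{1/p}\log^2N$.
\end{lemma}

\begin{lemma}\label{lm:halve}
Let $M,\rho\ge1$, let $b\ge1$ be a constant, and put $\Delta(N)=C(M/N)^{1/p}\log^b(\rho N)$. Suppose that every reweighted sub-collection $\bS'$ of $\bS$, with $N$ sets and $\Delta(N)\le1$, has an index set $I$ with $|I|\ge N/4$ and $\E\|\xi_I\|_{\bS'}\le\Delta(N)$. Then $\bS$ has a generalized $\e$-coreset of cardinality $O(M\e^{-p}\log^{bp}(\rho M/\e))$.
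\end{lemma}

\section{Farthest-Point Costs}\label{sec:max}

Fix an $(m,p)$-sparsifiable problem. This section proves the upper bound of Theorem~\ref{thm:main} in the three steps described above. They culminate in Lemma~\ref{lm:main}, which says that every instance becomes tame once a small fraction of its sets is deleted.

\topic{Step 1: Random signs for point instances}

\begin{lemma}\label{lm:signs}
Every instance $\bS$ of $n\ge3$ weighted points has a set $I\subseteq[n]$ with $|I|\ge n/2$ and $\E\|\xi_I\|_{\bS}\le C(m/n)^{1/p}\log^4n$.
\end{lemma}

\begin{proof}
Write $\|\cdot\|=\|\cdot\|_{\bS}$ and $L=\log n$. Put $\eta=C_1L^4(m/n)^{1/p}$ for a large constant $C_1$, and put $\beta=\eta/n$. We may assume $\eta\le1$.

\emph{Covering the cube.}
Let $0<\delta<1$ and $z\in[-1,1]^n$. Take $(\delta/2)$-coresets for the weights $w\circ z^+$ and $w\circ z^-$, where $z^\pm$ are the positive and negative parts of $z$. Subtracting them and dividing by $w$ gives a vector $y$ with at most $2m(2/\delta)^p$ nonzero entries and $\|z-y\|\le\delta/2$. In particular, $\|y\|\le2$. On a fixed support of size $s$, the ball $\|y\|\le2$ has a $(\delta/2)$-net of at most $(9/\delta)^s$ vectors. Hence the cube is covered by $e^{b(\delta)}$ balls of radius $\delta$, where
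\begin{equation}\label{eq:cube}
b(\delta)\le Cm\delta^{-p}\log(9n/\delta).
\end{equation}
For $\delta\ge1$ one ball suffices, and we put $b(\delta)=0$.

\emph{Choosing $I$.}
Let $g$ be a standard Gaussian vector in $\R^n$, and let $\phi(a)=\E\|a\circ g\|$. Choose $a\in(0,1]^n$ minimizing $\phi(a)-\beta\sum_x\log a_x$, and set $I=\{x:a_x=1\}$.

Let $\psi(g)$ be the gradient of $\|\cdot\|$ at $a\circ g$, which exists almost surely. Define
\[
H=\E\bigl[(a\circ\psi(g))\,g^{\top}\bigr].
\]
Differentiating the Gaussian density shows that $H$ is the Hessian at $0$ of the smooth convex function $z\mapsto\E\|a\circ(z+g)\|$. Thus $H$ is symmetric and positive semidefinite. Moreover, $H_{xx}=a_x\partial_x\phi(a)$, and $\tr H=\phi(a)$ by homogeneity. The optimality of $a$ gives
\begin{equation}\label{eq:diag}
H_{xx}\le\beta\ \text{ for all }x,\qquad H_{xx}=\beta\ \text{ for }x\notin I.
\end{equation}
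It suffices to prove that $\tr H\le\eta/2$. Indeed, \eqref{eq:diag} then gives $|I|\ge n/2$, and two applications of Jensen's inequality give $\E\|\xi_I\|\le\sqrt{\pi/2}\,\E\|g_I\|\le\sqrt{\pi/2}\,\phi(a)\le\eta$.

\emph{Bounding the trace.}
On the span of $\cV(\bS)$, let $\|\cdot\|_*$ be the norm whose unit ball is the closed convex hull of $\pm\cV(\bS)$. Then $\|\psi(g)\|_*\le1$. The linear part $\Psi$ of $\psi$ satisfies $Hg=a\circ\Psi(g)$, and Pisier's inequality gives $\E\|\Psi(g)\|_*\le CL$.

The eigenvalues of $H$ that are at most $\beta/4$ contribute at most $\eta/4$ to the trace. The others are at most $\tr H\le\beta n$, so they lie in $O(L)$ intervals $(\lambda,2\lambda]$ with $\lambda\ge\beta/4$. Fix such an interval containing $\ell\ge1$ eigenvalues, and let $\Pi$ be its spectral projection. Since $\lambda\Pi\preceq H$, each coordinate of $\Pi g$ has variance $\Pi_{xx}\le\beta/\lambda$. So with probability at least $3/4$,
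\[
|\Pi g|_\infty\le R:=C\sqrt{\beta L/\lambda}\qquad\text{and}\qquad\|\Psi(g)\|_*\le CL.
\]
On this event, $a\circ\Pi g/R$ lies in the cube. For any $\delta>0$, the event therefore has a subset $G$ of probability at least $\frac34e^{-b(\delta)}$ on which this vector stays in one ball of radius $\delta$. For $g,g'\in G$,
\begin{align*}
\lambda|\Pi(g-g')|_2^2&\le\langle\Pi(g-g'),H(g-g')\rangle\\
&=\langle a\circ\Pi(g-g'),\Psi(g)-\Psi(g')\rangle\le C'\delta RL.
\end{align*}
Suppose that $\lambda\ell>9C'\delta RL$. Then $\Pi G$ lies in a Euclidean ball of radius $\sqrt\ell/3$. Multiplying its volume by the largest value of the density, we see that this ball has $\ell$-dimensional Gaussian measure at most $(e/9)^{\ell/2}\le e^{-\ell/2}$. Hence $\ell\le2b(\delta)+2\log(4/3)$, which implies $\ell\le5b(\delta)$ because $\ell\ge1$. In either case,
\[
\lambda\ell\le C\delta L^{3/2}\sqrt{\beta/\lambda}+5\lambda\,b(\delta).
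\]
Choose $\delta=c\,\eta L^{-5/2}\sqrt{\lambda/\beta}$. The first term is $Cc\,\eta/L$. If $\delta\ge1$, the second term vanishes. Otherwise, $\log(9n/\delta)=O(L)$ because $\eta\ge n^{-1/2}$. By \eqref{eq:cube} and $p\ge2$, the second term is then
\[
O\bigl(\beta(\lambda/\beta)^{1-p/2}\,m\eta^{-p}L^{1+5p/2}\bigr)=O\bigl(C_1^{-p}\eta/L\bigr).
\]
Taking first $c$ small and then $C_1$ large, the $O(L)$ intervals contribute at most $\eta/4$ in total.
\end{proof}

\topic{Step 2: Destroying large shattered sets}

Let $\bS$ consist of $N\ge m$ sets of at most $r$ points, and put $L=\log N$. Let $X=\{(i,s):s\in S_i\}$. Let $\cU$ be the set of vectors $u\in\R^X$ of the form
\[
u_{(i,s)}=\alpha w_i\dd(s,F),\qquad F\in\cF,\quad\alpha\ge0,\quad\alpha\,\dist(\bS,F)\le1.
\]
Write $\bar u_i=\max_su_{(i,s)}$. Then $\cV(\bS)=\{\bar u:u\in\cU\}$, and $\sum_i\bar u_i\le1$. \emph{Deleting} $S_i$ means removing all pairs $(i,s)$ from $X$.

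\begin{definition}
A family of vectors \emph{$(\tau,\gamma)$-shatters} $B\subseteq X$, with thresholds $\theta\in[0,\tau]^B$, if for every $\sigma\in\{\pm1\}^B$ it contains a vector $u$ with $\sigma_x(u_x-\theta_x)\ge\gamma$ for all $x\in B$.
\end{definition}

The bound in the next lemma does not depend on $r$.

\begin{lemma}\label{lm:delete}
Let $\tau\in[1/N,1]$, $\eta\in[N^{-2},1]$ and $h\in[1/N,N]$. One can delete at most $h$ sets so that every remaining $B\subseteq X$ that is $(\tau,\eta\tau)$-shattered by $\cU$ has
\[
|B|\le\frac{C\,m\,(L^5/\eta)^p}{\tau h}.
\]
\end{lemma}

\begin{proof}
Put $\gamma=\eta\tau$, $n_0=C_2m(L^5/\eta)^p$ for a large constant $C_2$, and $D=\lfloor n_0/(\tau h)\rfloor+1$. Let $\cB$ be the family of shattered $D$-element subsets of $X$, which we may assume is nonempty. Subsets of shattered sets are shattered, so it suffices to remove an element from every $B\in\cB$.

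Let $\mu_i(B)$ count the pairs in $B$ with first coordinate $i$. By the minimax theorem, one of the following holds.
\begin{enumerate}
\item Some probability vector $y$ on $[N]$ has $\sum_iy_i\mu_i(B)\ge D/h$ for all $B\in\cB$.
\item Some distribution $\pi$ on $\cB$ has $\E_{B\sim\pi}\,\mu_i(B)\le D/h$ for all $i$.
\end{enumerate}
In the first case, delete the sets with $y_i\ge1/h$. There are at most $h$ of them, and every $B$ meets one because $\sum_i\mu_i(B)=D$. We show that the second case is impossible.

For each $B\in\cB$, fix thresholds $\theta$ and vectors $u^{B,\sigma}$ that witness the shattering. For uniform $\sigma$ and $x\in B$,
\[
\E_\sigma[\sigma_xu_x^{B,\sigma}]=\E_\sigma|u_x^{B,\sigma}-\theta_x|\ge\gamma.
\]
So there is a factor $\omega_{B,x}\in(0,1]$ with
\begin{equation}\label{eq:omega}
\omega_{B,x}\,\E_\sigma[\sigma_xu_x^{B,\sigma}]=\gamma,
\qquad
\omega_{B,x}\,\E_\sigma[u_x^{B,\sigma}]\le\theta_x+\gamma\le2\tau.
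\end{equation}

Draw $t=\lceil\tau h\rceil\le N$ independent blocks $B_1,\dots,B_t$ from $\pi$. Form a point instance $\mathbf T$ with one item $(b,x)$ for each $b\le t$ and $x=(i,s)\in B_b$. This item is the point $s$ with weight $\omega_{B_b,x}w_i$. The number of items is $n=tD$, and $n_0<n\le N^{O(1)}$.

Apply Lemma~\ref{lm:signs} to $\mathbf T$. The resulting set $I$ depends only on the blocks. Draw signs $\xi$ on all $n$ items, and let $Z=\|\xi_I\|_{\mathbf T}\le1$. Given the blocks, $\E Z\le CC_2^{-1/p}\eta/L$. For large $C_2$, Kahane's inequality with $q=5L$ and Markov's inequality give
\begin{equation}\label{eq:tail}
\Pr[Z>\eta/12]\le N^{-5}.
\end{equation}

Let $u^b$ be the witness of block $B_b$ for the signs that $\xi$ puts on that block. Define a vector $v^b$ on all items by $v^b_{(b',x)}=\omega_{B_{b'},x}u^b_x$. It is a nonnegative multiple of a cost vector of $\mathbf T$, so
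\begin{equation}\label{eq:test}
\langle\xi_I,v^b\rangle\le Z\,|v^b|_1.
\end{equation}
We sum this over $b$ and take expectations.

On the left, condition on the blocks. Then $v^b$ is independent of the signs outside block $b$, so \eqref{eq:omega} shows that the expected sum is $\gamma|I|\ge\eta\tau n/2$.

On the right, block $b$ contributes at most $2\tau D$ to $\E|v^b|_1$, again by \eqref{eq:omega}. Any other block $B_{b'}$ is independent of $u^b$, and so contributes at most
\[
\E\sum_i\mu_i(B_{b'})\,\bar u^b_i\le D/h.
\]
As $t-1<\tau h$, we get $\E|v^b|_1\le3\tau D$. Also $|v^b|_1\le n$ always. Therefore \eqref{eq:tail} and \eqref{eq:test} yield
\[
\frac{\eta\tau n}{2}\le\frac{\eta}{12}\cdot3\tau n+N^{-5}tn.
\]
This says that $\eta\tau\le4N^{-4}$, whereas $\eta\tau\ge N^{-3}$, a contradiction.
\end{proof}

\topic{Step 3: From shattering to covers}

We need a counting lemma that loses only one logarithm of $|X|$. The following variant of a bound of Rudelson and Vershynin~\cite{RV} is proved in Appendix~\ref{app:count}.

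\begin{lemma}\label{lm:count}
Let $\kappa\ge1$ be an integer. Let $A\subseteq[0,\tau]^X$ be nonempty, with $|A|\le2^{2^\kappa}$ and all pairwise $\ell_\infty$-distances greater than $(4\kappa+2)\gamma$. If $A$ does not $(\tau,\gamma)$-shatter any set of more than $D$ elements, then $\log|A|\le2D\log(1+|X|\tau/\gamma)$.
\end{lemma}

\begin{lemma}[main lemma]\label{lm:main}
Let $\bS$ consist of $N\ge m$ sets of at most $r$ points, and let $\zeta\in[1/N,1/2]$. There is $I\subseteq[N]$ with $|I|\ge(1-\zeta)N$ such that $\{v_I:v\in\cV(\bS)\}$ is $(M,N)$-tame for
\[
M=C\zeta^{-1}m\log r\,\log^{8p}N.
\]
\end{lemma}

\begin{proof}
Let $\kappa=\lceil2\log_2N\rceil$. There are at most $CL^2$ dyadic pairs $(\tau,\eta)\in[1/N,1]^2$. For each of them, apply Lemma~\ref{lm:delete} with $h=\zeta N/(CL^2)$ and with $\eta/(8\kappa+4)$ in place of $\eta$. Let $I$ index the sets that are never deleted.

Fix a pair $(\tau,\eta)$. Take a maximal family of vectors $u\in\cU$ for which the vectors $\bar u_I\wedge\tau$ have pairwise $\ell_\infty$-distances greater than $\eta\tau/2$. Balls of radius $\eta\tau/2$ around these form a cover of the required kind, so it remains to bound the size of the family. A grid shows that it has at most $(2/\eta)^N\le2^{2^\kappa}$ members.

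Let $A$ consist of the corresponding vectors $u\wedge\tau$, restricted to the undeleted pairs. The maximum commutes with truncation and is $1$-Lipschitz, so these vectors also have pairwise distances greater than $\eta\tau/2$. Put $\gamma=\eta\tau/(8\kappa+4)$. Any set that is $(\tau,\gamma)$-shattered by $A$ is shattered by $\cU$ with the same thresholds. Lemmas~\ref{lm:delete} and~\ref{lm:count} now give
\[
\log|A|\le\frac{Cm(L^6/\eta)^p}{\tau h}\,\log\Bigl(1+\frac{Nr\tau}{\gamma}\Bigr)
\le\frac{CmL^{6p+3}\log r}{\zeta\,\tau N\eta^p}\le\frac{M}{\tau N\eta^p}.
\]
Finally, for $\eta<1/N$ we cover by a grid. The logarithm of its size is at most $N\log(1/\eta)\le L/(N\eta^2)$, which is within the required bound.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Combine Lemma~\ref{lm:main}, for $\zeta=1/2$, with Lemma~\ref{lm:chain}. Every instance of $N\ge m$ sets of at most $r$ points then has an index set $I$ with
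\begin{equation}\label{eq:width}
|I|\ge N/2,\qquad\E\|\xi_I\|_{\bS}\le C\Bigl(\frac{m\log r}{N}\Bigr)^{1/p}\log^{10}N.
\end{equation}
Apply Lemma~\ref{lm:halve} with $M=m\log r$, $\rho=1$ and $b=10$.
\end{proof}

\section{Monotone Norm Costs}

In this section we prove Theorem~\ref{thm:norm}. We apply the main lemma to instances of singletons, after the following rescaling~\cite{Loz}.

\begin{lemma}\label{lm:loz}
Every monotone norm on $\R^J$ has a positive vector $a$ with $\|a\|=1$ such that $\frac1{|J|}\sum_{s\in J}y_s/a_s\le\|y\|$ for all $y\ge0$.
\end{lemma}

\begin{proof}
Let $a$ maximize $\sum_s\log a_s$ over the positive vectors of the unit ball. For $y\ge0$ in the ball, the derivative in the direction $y-a$ is $\sum_s(y_s/a_s-1)$, and it cannot be positive.
\end{proof}

Absorb the weights into the norms. We may assume that $r$ is a power of two and that every $S_i$ is a list of exactly $r$ points. To arrange this, repeat a point, and feed the norm the largest absolute value among its copies. Put $T=1+\log_2r$ and $\Lambda=\log(Nr)$, and assume $N\ge\max\{m,4T\}$.

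A \emph{query} is a pair $(\alpha,F)$ with $\alpha\ge0$ and $\alpha\,\dist(\bS,F)\le1$. It determines vectors $y^i=(\alpha\,\dd(s,F))_{s\in S_i}$, and its cost vector has entries $v_i=\|y^i\|_{(i)}$.

\topic{Step 1: Fixing the scales}

We run rounds $t=0,\dots,T-1$. At the start of round $t$, every set has $r_t=r/2^t$ \emph{open} coordinates. Apply Lemma~\ref{lm:loz} to each norm restricted to its open coordinates, obtaining vectors $a^{i,t}$. Form an instance of $Nr_t$ singletons by giving each open pair $(i,s)$ the weight $1/(r_ta_s^{i,t})$. For every query, the numbers $y^i_s/(r_ta^{i,t}_s)$ sum to at most $\sum_iv_i\le1$. So they form a cost vector of this instance.

Apply Lemma~\ref{lm:main} to it with $\zeta=1/(4T)$. After at most $\zeta Nr_t$ singletons are deleted, its cost vectors are $(M_0,Nr_t)$-tame, where $M_0=Cm\Lambda^{8p+1}$. \emph{Mark} every set that has more than half of its open coordinates deleted. At most $N/(2T)$ sets are marked in this round. Then close $\lceil r_t/2\rceil$ open coordinates of each set, choosing undeleted ones if the set is unmarked. For each coordinate just closed, fix the scale $a^i_s=a^{i,t}_s$. Deletions do not carry over to the next round.

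At the end all coordinates are closed. The set $I$ of indices that were never marked has $|I|\ge N/2$. By monotonicity and the triangle inequality, $\|a^i\|_{(i)}\le T$ for every $i$.

\topic{Step 2: Combining the covers}

\begin{lemma}\label{lm:normtame}
The set $\{v_I:v\in\cV(\bS)\}$ is $(Cm\Lambda^{10p},N)$-tame.
\end{lemma}

\begin{proof}
Fix dyadic $\tau\in[1/N,1]$ and $\eta\le1$. Let $\eta'$ be the largest dyadic number not exceeding $\eta/(10T)$. For each round $t$ and each dyadic $\tau'\in[\tau,r_t]$, partition the queries according to the cover of round $t$ with parameters $(\tau'/r_t,\eta')$. Take the common refinement of all these partitions. The logarithm of its number of classes is at most
\[
\sum_t\sum_{\tau'\ge\tau}\frac{M_0}{\tau'N(\eta')^p}\le\frac{2TM_0(20T)^p}{\tau N\eta^p}\le\frac{Cm\Lambda^{10p}}{\tau N\eta^p}.
\]

Take two queries in one class and an index $i\in I$. Let $y,y'$ be their vectors on $S_i$. Consider a coordinate $s$ that was closed in round $t$. The numbers $z=y_s/a^i_s$ and $z'=y'_s/a^i_s$ are at most $r_t$. Use the smallest dyadic $\tau'\ge\max\{\tau,z,z'\}$. Neither number is truncated at this level, so $|z-z'|\le\eta'\tau'\le\eta'(\tau+2z+2z')$. Thus $|y-y'|\le\eta'(\tau a^i+2y+2y')$ coordinatewise. Taking norms,
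\[
|v_i-v_i'|\le\eta'(\tau T+2v_i+2v_i').
\]
If $v_i$ and $v_i'$ both exceed $\tau$, their truncations agree. Otherwise $v_i+v_i'\le2\tau+|v_i-v_i'|$. Since $\eta'\le1/4$, this gives $|v_i-v_i'|\le2\eta'\tau(T+4)\le\eta\tau$.
\end{proof}

By Lemmas~\ref{lm:normtame} and~\ref{lm:chain}, $\E\|\xi_I\|_{\bS}\le C(m/N)^{1/p}\log^{12}(rN)$. Our assumption $N\ge\max\{m,4T\}$ holds whenever this bound is at most $1$. Lemma~\ref{lm:halve}, with $M=m$, $\rho=r$ and $b=12$, proves Theorem~\ref{thm:norm}.

\section{Stochastic $k$-Center and $j$-Flat-Center}\label{sec:stoch}

\subsection{Bounds independent of the dimension}

\begin{proof}[Proof of Corollary~\ref{cor:stoch}]
We apply Theorem~\ref{thm:main} to the realizations, weighted by their probabilities, with $r=n$. Euclidean $k$-median has $\delta$-coresets of size $\tO(k\delta^{-3})$~\cite{CLSS} and of size $\tO(k^{4/3}\delta^{-2})$~\cite{CLSSS}. Planar $k$-median has $\delta$-coresets of size $\tO(k\delta^{-2})$~\cite{CDRSS}. This proves the first two bounds.

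Woodruff and Yasuda~\cite[Theorem 1.3]{WY} show that $\tO(k\delta^{-4})$ reweighted input points preserve, within $1\pm\delta$, the sum of distances to every linear subspace of dimension at most $k$. Input weights can be absorbed by scaling the points. To handle $j$-flats, apply this with $k=j+1$ to the points $(s,R)\in\R^{d+1}$. As $R\to\infty$, the distance from $(s,R)$ to the span of $F\times\{R\}$ tends to $\dd(s,F)$. The guarantee for the zero subspace keeps the coreset weights bounded. Any limit point of these weight vectors is a $\delta$-coreset for all $j$-flats, with the same size bound.
\end{proof}

Sharper bounds for subspace approximation (see~\cite{LMW}) transfer by the same argument. Using Theorem~\ref{thm:norm} instead, all three bounds extend to monotone norm costs, with $\log^{O(1)}n$ in place of $\log n$.

\subsection{A bound independent of the set size}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:kd}]
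Let $\bS$ have $N\ge k$ sets, and let $A$ be an optimal set of centers. Replace every point by its nearest center in $A$. This gives an instance $\bS'$ of sets $S_i'\subseteq A$. On the ground set $A$ the problem is trivially $(k,2)$-sparsifiable, and $|S_i'|\le k$. By \eqref{eq:width}, some $I_1$ with $|I_1|\ge N/2$ satisfies
\begin{equation}\label{eq:proj}
\E\|\xi_{I_1}\|_{\bS'}\le C\sqrt{k/N}\,\log^{11}N.
\end{equation}
If $\dist(\bS,A)=0$, then $\bS'=\bS$, and this bound is all we need. Otherwise, scale the weights so that $\dist(\bS,A)=1$.

Define the remainders $e_i(F)=w_i(\dist(S_i,F)-\dist(S'_i,F))$. The triangle inequality gives $|e_i(F)|\le w_i\dist(S_i,A)$. Hence $|e(F)|_1\le1\le\dist(\bS,F)$, and so $\dist(\bS',F)\le2\dist(\bS,F)$. Let $I=\{i\in I_1:w_i\dist(S_i,A)\le4/N\}$. Then $|I|\ge N/4$, and \eqref{eq:proj} holds for $I$ by Jensen's inequality. Shapes of cost greater than $N$ have relative remainder at most $1/N$. Therefore
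\begin{equation}\label{eq:split}
\|\xi_I\|_{\bS}\le2\|\xi_I\|_{\bS'}+\frac1N+\sup_{F:\ \dist(\bS,F)\le N}|\langle\xi_I,e(F)\rangle|.
\end{equation}

We discretize the last supremum. For each $i$ and each $a\in A$, take a $(N^{-2}/w_i)$-net of the ball of radius $3N/w_i$ around $a$. The union $G$ of these nets has at most $Nk(7N^3)^d$ points. Given $F$ of cost at most $N$, move each center to its nearest point of $G$, obtaining $\widetilde F$.

Fix $i$, and measure distances in units of $1/w_i$. Every $s\in S_i\cup S_i'$ is within $1$ of $A$ and within $N+1$ of $F$. A center within $3N$ of $A$ moves by at most $N^{-2}$. Any other center $f$ moves by at most $\dd(f,A)-3N+N^{-2}$. Such a center stays at least $3N-1$ away from $A$, so it is nearest to $s$ neither before nor after the move. It follows that $|e_i(F)-e_i(\widetilde F)|\le2N^{-2}$.

There are at most $|G|^k$ vectors $e(\widetilde F)_I$, each of Euclidean norm at most $4/\sqrt N$. So the expected supremum in \eqref{eq:split} is at most $2/N+C\sqrt{kd\log N/N}$. Altogether, $\E\|\xi_I\|_{\bS}\le C\sqrt{kd/N}\log^{11}N$. Lemma~\ref{lm:halve} gives cardinality $O(kd\,\e^{-2}\log^{22}(kd/\e))$.
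\end{proof}

\section{Lower Bounds}\label{sec:lower}

The lower bounds in Theorems~\ref{thm:main} and~\ref{thm:kd} come from one pattern of costs. Let $k,h\ge1$ be integers, and let $t\ge1$ be a power of two. Fix a $t\times t$ Hadamard matrix. Let $Q$ be the set of $h\times t$ sign matrices in which every row is a Hadamard row or the negative of one. Then $|Q|=(2t)^h$.

\begin{lemma}\label{lm:lower}
Let $0<\theta<1$. Consider unit-weight sets $S_{a,b,l}$, indexed by $[k]\times[h]\times[t]$. Suppose that each $\mathbf q=(q^1,\dots,q^k)\in Q^k$ has a shape $F_{\mathbf q}$ with $\dist(S_{a,b,l},F_{\mathbf q})=1+\theta q^a_{b,l}$. If $\e\sqrt t\le\theta/2$, then every generalized $\e$-coreset keeps at least $kht/2$ sets.
\end{lemma}

\begin{proof}
Let $z=w'-1$, and suppose that $D$ sets are dropped. The costs of $F_{\mathbf q}$ and $F_{-\mathbf q}$ add up to $2kht$. Subtracting the two guarantees gives $\theta\langle z,\mathbf q\rangle\le\e kht$.

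For each $(a,b)$, orthogonality provides a signed Hadamard row whose inner product with $z_{a,b,\cdot}$ is at least $|z_{a,b,\cdot}|_2$. This norm is at least the number of dropped sets in that row divided by $\sqrt t$. So some $\mathbf q$ has $\langle z,\mathbf q\rangle\ge D/\sqrt t$, and hence $D\le kht/2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\theta\le1/3$ and $\cX=[k]\times Q$. Let $\dd((a,q),F_{\mathbf q})$ be $1+\theta$ if $q=q^a$, and $1-\theta$ otherwise. These can be realized as distances on the real line: place the points $10$ apart, and let each shape have one point at the prescribed distance from each of them. The sets $S_{a,b,l}=\{(a,q):q_{b,l}=1\}$ have the costs required in Lemma~\ref{lm:lower}.

Next we construct $\delta$-coresets for weighted points. If $\delta\ge3\theta$, one point carrying the total weight suffices. Otherwise put $s=\lceil3\theta/\delta\rceil$. In each group $\{a\}\times Q$, of total weight $W$, round the weights up or down to multiples of $W/s$ while keeping their sum. At most $s$ points of the group remain. Its cost is at least $(1-\theta)W$, and changes by at most $2\theta W/s\le\delta(1-\theta)W$. The coreset therefore has size at most $ks\le2k\cdot3\theta/\delta$.

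Choose $\theta=2\e$, $t=1$, $h=\lfloor\log_2r\rfloor$ and $k=\lfloor m/(2(6\e)^p)\rfloor$. For $\delta<3\theta$, the size just obtained is at most $2k(6\e/\delta)^p\le m\delta^{-p}$. So the problem is $(m,p)$-sparsifiable, while Lemma~\ref{lm:lower} demands $kh/2=\Omega(m\e^{-p}\log r)$ sets.
\end{proof}

Taking instead $k=h=1$, $\theta=1/3$ and $t=\Theta(\e^{-2})$ gives the example announced after Theorem~\ref{thm:main}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:kd}]
Let $t$ be the largest power of two not exceeding $(38\e)^{-2}$. Let $h=\lfloor c\min\{d,\log r\}/\log(2t)\rfloor$, which is at least $1$ by hypothesis. For small $c$, we have $|Q|\le r$, and $\R^d$ contains unit vectors $(u_q)_{q\in Q}$ with pairwise inner products at most $1/2$. Choose origins $o_1,\dots,o_k$ at mutual distances at least $10$, and put
\[
S_{a,b,l}=\{o_a+(0.9+0.1q_{b,l})u_q:q\in Q\},\qquad F_{\mathbf q}=\{o_a-u_{q^a}:a\in[k]\}.
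\]
The point of $S_{a,b,l}$ indexed by $q^a$ is at distance $1.9+0.1q^a_{b,l}$ from $F_{\mathbf q}$. All its other points are at distance at most $\sqrt3<1.8$. After scaling, Lemma~\ref{lm:lower} applies with $\theta=1/19$.
\end{proof}

\topic{Independent points.}
The factor $\log n$ in Corollary~\ref{cor:stoch} is needed already for one center in the existential model. Let $e_0,\dots,e_{n+1}$ be orthonormal. Let $e_0$ always be present, and let $e_1,\dots,e_n$ appear independently with probability $1/2$. If fewer than $\log_2n$ realizations are kept, then two uncertain points $e_a,e_b$ lie in exactly the same ones. The coreset then assigns equal costs to the centers $-(e_a+e_b)$ and $-(e_a+e_{n+1})$. Their true costs are $(3\sqrt5+\sqrt3)/4$ and $(\sqrt5+\sqrt3)/2$, so this is impossible for $\e\le1/40$.

\topic{Nearest-point costs.}
The norms in Theorem~\ref{thm:norm} cannot be replaced by arbitrary monotone homogeneous functions. Take $m$ points, and allow every $0/1$ cost vector. This problem is $(m,2)$-sparsifiable. Let each $r$-element subset pay the minimum of its costs. The indicator vector of such a subset charges that subset and no other, so all $\binom mr$ of them must be kept.

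\appendix

\section{Proofs of Lemmas~\ref{lm:chain} and~\ref{lm:halve}}\label{app:pre}

\begin{proof}[Proof of Lemma~\ref{lm:chain}]
We may assume $M\le N$. Restrict all vectors to $I$, and let $\eta_0$ be the largest dyadic number not exceeding $(M/N)^{1/p}$.

Write each cost vector as a sum of layers, $v=\sum_\tau v^\tau$, over dyadic $\tau\in[1/N,1]$. Here $v^\tau=v\wedge\tau$ for the smallest $\tau$, and $v^\tau=v\wedge\tau-v\wedge(\tau/2)$ for the others. Each layer is a coordinatewise $1$-Lipschitz function of $v\wedge\tau$. It has at most $2/\tau$ nonzero entries: for the smallest $\tau$ because $N<2/\tau$, and for the others because $|v|_1\le1$. So two layers at level $\tau$ within $\ell_\infty$-distance $\eta\tau$ are within $\ell_1$-distance $4\eta$ and $\ell_2$-distance $2\eta\sqrt\tau$.

Fix $\tau$. For each dyadic $\eta\in[\eta_0,1]$, tameness gives at most $\exp(M/(\tau N\eta^p))$ representative layers such that every $v^\tau$ is within $\ell_\infty$-distance $\eta\tau$ of one of them, say $\pi_\eta(v)$. For $\eta=1$ we take $\pi_1(v)=0$. Then
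\[
v^\tau=\bigl(v^\tau-\pi_{\eta_0}(v)\bigr)+\sum_{\eta_0\le\eta\le1/2}\bigl(\pi_\eta(v)-\pi_{2\eta}(v)\bigr).
\]
The first term has $\ell_1$ norm at most $4\eta_0$. The term indexed by $\eta$ has $\ell_2$ norm at most $6\eta\sqrt\tau$, and takes at most $\exp(2M/(\tau N\eta^p))$ values. For any finite set $A$ of vectors, $\E\max_{a\in A}\langle\xi,a\rangle\le\max_{a\in A}|a|_2\sqrt{2\log|A|}$. So this term contributes at most
\[
12\,\eta^{1-p/2}\sqrt{M/N}\le C\eta_0,
\]
where we used $p\ge2$. Summing over the $O(\log^2N)$ pairs $(\tau,\eta)$ gives $\E\sup_v\langle\xi,v\rangle\le C\eta_0\log^2N$. Since $0$ is a cost vector and $\xi$ is symmetric, taking absolute values at most doubles this.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:halve}]
Let $N^*=C_3M\e^{-p}\log^{bp}(\rho M/\e)$. By taking $C_3$ large, we can make $\Delta(N^*)$ an arbitrarily small multiple of $\e$. Also $\Delta(yN^*)\le Cy^{-1/(2p)}\Delta(N^*)$ for all $y\ge1$.

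While the current instance $\bS'$ has $N>N^*$ sets, choose $I$ and signs with $\|\xi_I\|_{\bS'}\le\Delta(N)$. Negating the signs if necessary, at least half of those in $I$ are $-1$. Replace $w_i$ by $(1+\xi_i)w_i$ for $i\in I$. At most $7N/8$ sets remain, and every cost changes by a factor in $1\pm\Delta(N)$. The errors of all rounds sum to at most $C\Delta(N^*)\sum_{j\ge0}(7/8)^{j/(2p)}\le\e/2$. So the product of the factors lies in $1\pm\e$.
\end{proof}

\section{Proof of Lemma~\ref{lm:count}}\label{app:count}

Let $\mathrm{sh}(A)$ count the pairs $(B,\theta)$ such that $A$ $(\tau,\gamma)$-shatters $B$ with thresholds $\theta$, all of which are integer multiples of $\gamma$. The empty set counts as one pair. Every such threshold lies in $[\gamma,\tau-\gamma]$, so $\mathrm{sh}(A)\le(1+|X|\tau/\gamma)^D$. It remains to prove that $\mathrm{sh}(A)\ge\sqrt{|A|}$. We use induction on $|A|$. The case $|A|=1$ is clear.

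If $|A|\ge2$, choose a coordinate $x$ on which two members differ by more than $(4\kappa+2)\gamma$. Let $\mu$ be a median of $u_x$ over $u\in A$. One of the two members is more than $(2\kappa+1)\gamma$ away from $\mu$. We assume it lies above $\mu$, the other case being symmetric.

Let $t_0$ be the least multiple of $\gamma$ that is at least $\mu$, and put $t_l=t_0+2l\gamma$. Let $f_l$ be the fraction of $u\in A$ with $u_x>t_l$. Then $f_0\le1/2$, and $f_\kappa\ge1/|A|\ge2^{-2^\kappa}$. Consequently, $f_{l+1}\ge f_l^2$ for some $l<\kappa$. The sets $A_-=\{u\in A:u_x\le t_l\}$ and $A_+=\{u\in A:u_x>t_{l+1}\}$ are nonempty and disjoint, and
\[
\sqrt{|A_-|}+\sqrt{|A_+|}\ge\bigl(\sqrt{1-f_l}+f_l\bigr)\sqrt{|A|}\ge\sqrt{|A|}.
\]

If a pair counted for $A_-$ contains $x$, then $\theta_x<t_l$. If a pair counted for $A_+$ contains $x$, then $\theta_x>t_{l+1}$. So a pair counted for both does not contain $x$. Adding $x$ to it, with threshold $t_l+\gamma$, gives a pair that is counted for $A$ but for neither $A_-$ nor $A_+$. This map is injective, so $\mathrm{sh}(A)\ge\mathrm{sh}(A_-)+\mathrm{sh}(A_+)$. The induction hypothesis completes the proof. \qed

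\end{document}
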